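# Multi-Channel Graph Convolutions in Two Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-channel graph convolution (MCGC) applies a separate matrix to each Fourier coefficient of a vector-valued graph signal. The main theorem of *Multi-Channel Graph Convolutions* writes this operation as a sum of rank-one aggregations, each with its own feature transformation. However, the existing derivations take the signal apart and reassemble it, either through vectorization and Kronecker products or channel by channel. We prove the full theorem in two steps: we read off one row in the Fourier domain, and we multiply two matrices column by row. The node-wise form of the MCGC and the known formula for filters with shared frequency profiles follow in one line each.

## 1 Introduction

Learning from molecules, transactions, or citation networks requires operations that respect the underlying graph. A standard construction filters a signal in the eigenbasis of the graph Laplacian (Hammond et al., 2011; Shuman et al., 2013; Bruna et al., 2014). Polynomial filters (Defferrard et al., 2016) and the graph convolutional network (Kipf & Welling, 2017) approximate this construction.

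When nodes carry several features, the filter has a matrix at each frequency. Anonymous (n.d., Theorem 3.1), which we call the source paper, shows that the resulting multi-channel graph convolution (MCGC) equals $\sum_k \boldsymbol u_k\boldsymbol u_k^T\boldsymbol X\hat{\boldsymbol W}_k$. The theorem also appears in Roth & Liebig (2025, Theorem 1) and Roth (2026, Section 4.4.2). Balcilar et al. (2020) had obtained the same expression from the channel-wise layer of Bruna et al. (2014). For filters that are functions of the eigenvalue, Lin et al. (2024) and Vasileiou et al. (2026) take the expression as a definition, and Lin et al. point out that it is designed to satisfy the convolution theorem.

However, the derivations are more involved than the statement requires. The source paper and Roth (2026) work with a vectorized convolution. The derivation of Balcilar et al. (2020), the simplest we know, treats every pair of input and output channels separately. Both routes split the signal into its channels, although the convolution mixes channels and keeps frequencies separate.

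We split by frequency only. For a single channel, this is the standard expansion of the inverse graph Fourier transform (Shuman et al., 2013; 2016). Neither that idea nor the formula is ours. Our observation is that the expansion already is a complete proof for multiple channels if each Fourier coefficient is kept as a row vector. This note contributes the following:

- We prove the MCGC theorem at full strength using only transposition and the definition of the matrix product (Section 3).
- We recover the node-wise form of Roth & Liebig (2025) and the theorem of Balcilar et al. (2020), so the shorter proof loses none of their generality (Section 3.1).
- We identify the steps of the earlier derivations that become unnecessary (Section 3.2).

## 2 Preliminaries

Consider an undirected graph on $n$ nodes with symmetric Laplacian $\boldsymbol L=\boldsymbol U\boldsymbol\Lambda\boldsymbol U^T$. The columns $\boldsymbol u_1,\dots,\boldsymbol u_n$ of $\boldsymbol U$ are any fixed orthonormal basis of eigenvectors. We write $\boldsymbol M_{k,:}$ and $\boldsymbol M_{:,k}$ for the $k$-th row and column of a matrix $\boldsymbol M$, and $\boldsymbol e_k$ for the $k$-th standard basis vector.

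A signal with $d$ channels is a matrix $\boldsymbol X\in\mathbb R^{n\times d}$. A filter from $d$ to $c$ channels is a tensor $\mathsf W\in\mathbb R^{n\times c\times d}$ with slices $\mathsf W_1,\dots,\mathsf W_n\in\mathbb R^{c\times d}$. The graph Fourier transform applies $\boldsymbol U^T$ along the node index:

$$F(\boldsymbol X)=\boldsymbol U^T\boldsymbol X,\qquad F(\mathsf W)_k=\sum_{j=1}^n U_{j,k}\,\mathsf W_j .$$

Its inverse applies $\boldsymbol U$ in the same way.

### 2.1 Graph Convolutions

A general graph has no translations, so the convolution theorem serves as the definition of the convolution. For a single-channel filter and signal $\boldsymbol w,\boldsymbol x\in\mathbb R^n$, this means $\boldsymbol w*\boldsymbol x=\boldsymbol U(\boldsymbol U^T\boldsymbol w\odot\boldsymbol U^T\boldsymbol x)$, where $\odot$ multiplies two scalars at each frequency.

With multiple channels, $\odot$ multiplies a matrix and a vector at each frequency. For $\mathsf H\in\mathbb R^{n\times c\times d}$ and $\boldsymbol S\in\mathbb R^{n\times d}$, the matrix $\mathsf H\odot\boldsymbol S\in\mathbb R^{n\times c}$ has rows

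$$[\mathsf H\odot\boldsymbol S]_{k,:}=\big(\mathsf H_k(\boldsymbol S_{k,:})^T\big)^T, \tag{1}$$

and the MCGC is

$$\mathsf W*\boldsymbol X=\boldsymbol U\big(F(\mathsf W)\odot\boldsymbol U^T\boldsymbol X\big). \tag{2}$$

The proof in the source paper starts from this same equation. The next two subsections recall the earlier derivations for comparison. Our proof of the theorem uses neither.

### 2.2 Derivation using Kronecker Products

The source paper stacks the columns of $\boldsymbol X$ into one vector and represents $\odot$ by an $nc\times nd$ matrix with diagonal blocks. It decomposes this matrix into $n$ Kronecker products, lifts both Fourier transforms to the vectorized space, and applies the mixed-product rule:

$$\begin{aligned}\operatorname{vec}(\mathsf W*\boldsymbol X)&=(\boldsymbol I_c\otimes\boldsymbol U)\Big(\sum_{k=1}^n F(\mathsf W)_k\otimes\boldsymbol e_k\boldsymbol e_k^T\Big)(\boldsymbol I_d\otimes\boldsymbol U^T)\operatorname{vec}(\boldsymbol X)\\&=\Big(\sum_{k=1}^n F(\mathsf W)_k\otimes\boldsymbol u_k\boldsymbol u_k^T\Big)\operatorname{vec}(\boldsymbol X).\end{aligned}$$

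The identity $\operatorname{vec}(\boldsymbol A\boldsymbol X\boldsymbol B)=(\boldsymbol B^T\otimes\boldsymbol A)\operatorname{vec}(\boldsymbol X)$ then converts the result back into a matrix.

### 2.3 Derivation using Channel Pairs

By Eq. 1, entry $(k,q)$ of $F(\mathsf W)\odot\boldsymbol U^T\boldsymbol X$ is $\sum_p F(\mathsf W)_{k,q,p}[\boldsymbol U^T\boldsymbol X]_{k,p}$. Output channel $q$ of Eq. 2 is therefore

$$[\mathsf W*\boldsymbol X]_{:,q}=\sum_{p=1}^d\boldsymbol U\operatorname{diag}\big(F(\mathsf W)_{:,q,p}\big)\boldsymbol U^T\boldsymbol X_{:,p}, \tag{3}$$

which is the linear part of the layer of Bruna et al. (2014).

Balcilar et al. (2020, Theorem 1) start from this layer. They expand each of its $cd$ filters in the columns of a matrix $\boldsymbol B$, distribute $\boldsymbol U$ and $\boldsymbol U^T$ over the expansion, and pull the coefficients out of the diagonal matrices. They then reorder the sums and regroup the channels into matrix products. Choosing $\boldsymbol B=\boldsymbol I_n$ and using $\boldsymbol U\operatorname{diag}(\boldsymbol e_k)\boldsymbol U^T=\boldsymbol u_k\boldsymbol u_k^T$ gives the MCGC formula, as they remark after their proof.

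## 3 Multi-Channel Graph Convolutions

We now evaluate Eq. 2 as it stands. The following statement is Theorem 3.1 of the source paper.

**Theorem 3.1.** *(Multi-Channel Graph Convolution) Let $\boldsymbol u_1,\dots,\boldsymbol u_n$ be the Laplacian eigenvectors that define the Fourier transform $F$ of an undirected graph. For every signal $\boldsymbol X\in\mathbb R^{n\times d}$ and every filter $\mathsf W\in\mathbb R^{n\times c\times d}$,*

$$\mathsf W*\boldsymbol X=\sum_{k=1}^n\boldsymbol u_k\boldsymbol u_k^T\boldsymbol X\hat{\boldsymbol W}_k, \tag{4}$$

*where $\hat{\boldsymbol W}_k=(F(\mathsf W)_k)^T\in\mathbb R^{d\times c}$.*

*Proof.* Row $k$ of $\boldsymbol U^T\boldsymbol X$ is $\boldsymbol u_k^T\boldsymbol X$, so by Eq. 1, row $k$ of $\boldsymbol Z=F(\mathsf W)\odot\boldsymbol U^T\boldsymbol X$ is

$$\boldsymbol Z_{k,:}=\big(F(\mathsf W)_k\,\boldsymbol X^T\boldsymbol u_k\big)^T=\boldsymbol u_k^T\boldsymbol X\hat{\boldsymbol W}_k .$$

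Multiplying the columns of $\boldsymbol U$ by the rows of $\boldsymbol Z$ in Eq. 2 gives

$$\mathsf W*\boldsymbol X=\boldsymbol U\boldsymbol Z=\sum_{k=1}^n\boldsymbol u_k\boldsymbol Z_{k,:}=\sum_{k=1}^n\boldsymbol u_k\boldsymbol u_k^T\boldsymbol X\hat{\boldsymbol W}_k .\qquad\square$$

The middle equality is the definition of the matrix product, since both sides have $\sum_kU_{i,k}Z_{k,q}$ as entry $(i,q)$.

The proof also explains the factors in Eq. 4. The row $\boldsymbol u_k^T\boldsymbol X$ is the $k$-th Fourier coefficient, $\hat{\boldsymbol W}_k$ mixes its channels, and $\boldsymbol u_k$ returns the result to the nodes. Because the filter acts from the right, $\boldsymbol u_k$ and $\boldsymbol u_k^T$ end up next to each other and form the rank-one aggregation.

### 3.1 Node-Wise and Parameterized Forms

Two earlier results say slightly more than Eq. 4. Roth & Liebig (2025) add a form with one feature transformation for each pair of nodes, and Balcilar et al. (2020) allow an arbitrary matrix $\boldsymbol B$. Both follow by substitution.

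**Corollary 3.2.** *(Further Forms) In the setting of Theorem 3.1, the following hold.*

*(a) For every node $i$,*

$$[\mathsf W*\boldsymbol X]_{i,:}=\sum_{j=1}^n\boldsymbol X_{j,:}\Big(\sum_{k=1}^nU_{i,k}U_{j,k}\hat{\boldsymbol W}_k\Big).$$

*(b) Let $\boldsymbol B\in\mathbb R^{n\times m}$ and $\boldsymbol V^{(1)},\dots,\boldsymbol V^{(m)}\in\mathbb R^{d\times c}$. If $\hat{\boldsymbol W}_k=\sum_{s=1}^mB_{k,s}\boldsymbol V^{(s)}$ for all $k$, then*

$$\mathsf W*\boldsymbol X=\sum_{s=1}^m\boldsymbol U\operatorname{diag}(\boldsymbol B_{:,s})\boldsymbol U^T\boldsymbol X\boldsymbol V^{(s)} .$$

*Proof.* For (a), take row $i$ of Eq. 4 and insert $\boldsymbol u_k^T\boldsymbol X=\sum_jU_{j,k}\boldsymbol X_{j,:}$. For (b), insert the given $\hat{\boldsymbol W}_k$ into Eq. 4 and use $\sum_kB_{k,s}\boldsymbol u_k\boldsymbol u_k^T=\boldsymbol U\operatorname{diag}(\boldsymbol B_{:,s})\boldsymbol U^T$. $\square$

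Part (a) is the second identity of Roth & Liebig (2025, Theorem 1), written for row vectors. Since $F$ is invertible, a filter as in (b) exists for every choice of $\boldsymbol B$ and $\boldsymbol V^{(s)}$. Together with Eq. 3, part (b) is thus Theorem 1 of Balcilar et al. (2020) before the activation function is applied to both sides.

### 3.2 Comparison of the Derivations

Table 1 lists what each route needs to get from Eq. 2 to Eq. 4. For Balcilar et al. (2020), we count only the case $\boldsymbol B=\boldsymbol I_n$.

| Derivation | Auxiliary objects | Steps |
|---|---|---|
| Kronecker products (Section 2.2) | A vectorized signal, an $nc\times nd$ block matrix, two lifted transforms, $n$ selector matrices | Vectorize; build the block matrix; decompose it; lift the transforms; apply the mixed-product rule; identify $\boldsymbol u_k\boldsymbol u_k^T$; undo the vectorization |
| Channel pairs (Section 2.3) | $cd$ diagonal filter matrices, $n$ selector matrices | Split into channel pairs; expand each filter; distribute and extract coefficients; reorder the sums; regroup the channels; identify $\boldsymbol u_k\boldsymbol u_k^T$ |
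| **Theorem 3.1** | None, as $\boldsymbol Z$ only names the bracket in Eq. 2 | Read off row $k$; multiply columns by rows |

Table 1: Ingredients of the three derivations. The selector matrices are $\boldsymbol e_k\boldsymbol e_k^T=\operatorname{diag}(\boldsymbol e_k)$.

Both earlier routes turn the filter into operators that act from the left and stand between $\boldsymbol U$ and $\boldsymbol U^T$. Their remaining steps move the filter coefficients out of that position and restore the matrix shape of the signal. In our proof the filter acts from the right from the first line on, so these steps do not arise. It contains one sum and no channel index.

## 4 Conclusion

We gave a two-step proof of the closed form of the multi-channel graph convolution. It holds for every undirected graph, every orthonormal Laplacian eigenbasis, every filter, and any numbers of input and output channels. The closed form is the inverse graph Fourier transform multiplied out column by row, exactly as for a single channel.

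## References

Anonymous. Multi-channel graph convolutions. Manuscript under double-blind review, n.d.

Muhammet Balcilar, Guillaume Renton, Pierre Héroux, Benoit Gaüzère, Sébastien Adam, and Paul Honeine. Bridging the gap between spectral and spatial domains in graph neural networks. arXiv:2003.11702, 2020.

Joan Bruna, Wojciech Zaremba, Arthur Szlam, and Yann LeCun. Spectral networks and locally connected networks on graphs. In *International Conference on Learning Representations*, 2014.

Michaël Defferrard, Xavier Bresson, and Pierre Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. In *Advances in Neural Information Processing Systems*, pp. 3837–3845, 2016.

David K. Hammond, Pierre Vandergheynst, and Rémi Gribonval. Wavelets on graphs via spectral graph theory. *Applied and Computational Harmonic Analysis*, 30(2):129–150, 2011.

Thomas N. Kipf and Max Welling. Semi-supervised classification with graph convolutional networks. In *International Conference on Learning Representations*, 2017.

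Ya-Wei Eileen Lin, Ronen Talmon, and Ron Levie. Equivariant machine learning on graphs with nonlinear spectral filters. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2406.01249.

Andreas Roth. Towards understanding and avoiding limitations of convolutions on graphs. arXiv:2602.04709, 2026.

Andreas Roth and Thomas Liebig. What can we learn from MIMO graph convolutions? In *International Joint Conference on Artificial Intelligence*, pp. 6120–6128, 2025. arXiv:2505.11346.

David I. Shuman, Sunil K. Narang, Pascal Frossard, Antonio Ortega, and Pierre Vandergheynst. The emerging field of signal processing on graphs: Extending high-dimensional data analysis to networks and other irregular domains. *IEEE Signal Processing Magazine*, 30(3):83–98, 2013.

David I. Shuman, Benjamin Ricaud, and Pierre Vandergheynst. Vertex-frequency analysis on graphs. *Applied and Computational Harmonic Analysis*, 40(2):260–291, 2016.

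Antonis Vasileiou, Juan Cervino, Pascal Frossard, Charilaos I. Kanatsoulis, Christopher Morris, Michael T. Schaub, Pierre Vandergheynst, Zhiyang Wang, Guy Wolf, and Ron Levie. Graph learning should move beyond restrictive views of spectral and message-passing GNNs. arXiv:2602.10031, 2026.
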